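\documentclass{scrartcl}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{xcolor}
\usepackage{empheq}
\usepackage{mdframed}
\usepackage{natbib}
\usepackage{hyperref}

\definecolor{myblue}{rgb}{.8,.8,1}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\def\RR{{\mathbb R}}
\def\OO{{\mathcal O}}
\def\ii{{\mathrm i}}

\newmdtheoremenv{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{On the exact rate of three operator splitting without Lagrange multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For step sizes $\gamma<2/L$, the squared gradient mapping of the three operator splitting decays as $\OO(1/k)$ if the iteration has a fixed point. We determine its worst-case order on convex problems in $\RR^p$ that are only known to have a minimizer. The decay can be arbitrarily slow, already in the plane. If the dual problem is feasible, for instance if the three terms are bounded below, the rate is $o(1/\sqrt k)$, and examples in $\RR^4$ with no duality gap show that no faster rate holds. Four is the smallest such dimension: for $p\le 3$, dual feasibility gives $\OO(1/k)$. The rate $\OO(1/k)$ also holds in any dimension if the solution set is bounded, and it cannot then be improved to $o(1/k)$ in general.
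\end{abstract}

\section{Introduction}

We study the convex problem
\begin{empheq}[box=\mybluebox]{equation}\tag{OPT}\label{eq:opt}
  \min_{x\in\RR^p}\ f(x)+g(x)+h(x)\quad,
\end{empheq}
in which $f$ has an $L$-Lipschitz gradient, while $g$ and $h$ may take the value $+\infty$ and are accessed through their proximal operators. Infinite values are how constraints enter the model. They also allow a solvable problem to have no Lagrange multiplier, as happens in conic programs without a strictly feasible point.

The three operator splitting of \citet{davis2017three}, with step size $\gamma$, repeats the update
\begin{empheq}[box=\mybluebox]{equation}\tag{ALG}\label{eq:alg}
  \begin{aligned}
  x^k &= \prox_{\gamma g}(y^k),\\
  z^k &= \prox_{\gamma h}(2x^k-y^k-\gamma\nabla f(x^k)),\\
  y^{k+1} &= y^k-x^k+z^k .
  \end{aligned}
\end{empheq}
\citet{pedregosa2016} measures progress by the gradient mapping $G(y^k)=(x^k-z^k)/\gamma$ and proves, for $\gamma<2/L$, that
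\begin{equation}\label{eq:source}
  \|G(y^k)\|^2\le\frac{2\|y^0-y^*\|^2}{\gamma^2(2-\gamma L)(k+1)}\qquad\text{if } G(y^*)=0 .
\end{equation}
Besides convexity and smoothness, that note assumes only that \eqref{eq:opt} has a solution, and its Lemma~1 deduces that $y^*$ exists. This step uses the sum rule for subdifferentials, which needs a constraint qualification. It fails on $\RR$ when $f=0$, $g$ is the indicator of $\{0\}$ and $h(x)=-\sqrt x$ on $[0,\infty)$. The bound \eqref{eq:source} then says nothing, but one can still ask whether the rate $\OO(1/k)$ is true under the stated assumptions.

We show that it is not, and we find the rates that replace it. For solvable convex problems and $\gamma<2/L$ they are as follows (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\begin{center}
\begin{tabular}{lcc}
\hline
Further assumption & $\|G(y^k)\|^2$ & Order is sharp in\\
\hline
none & $o(1)$ & $\RR^2$\\
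dual problem feasible & $o(1/\sqrt k)$ & $\RR^4$\\
dual problem feasible and $p\le3$ & $\OO(1/k)$ & $\RR^3$\\
solution set bounded & $\OO(1/k)$ & $\RR^3$\\
\hline
\end{tabular}
\end{center}
Here ``sharp'' means that, given $\gamma$ and any faster rate, there is one problem that violates this rate for infinitely many $k$, from every starting point. The main result is the second row. All our examples have $f=0$, so the table also holds for the Douglas--Rachford algorithm.

When a fixed point exists, \citet{davis2017three} obtain the rate $o(1/k)$, and for $f=0$ the exact worst case after $k$ steps is known \citep{abbaszadehpeivasti2025}. Without a fixed point, $\gamma G(y^k)$ converges to the infimal displacement vector \citep{pazy1971,baillon1978}. The explicit rates of \citet{park2023} require this vector to be attained, which here again means a fixed point. Closest to our setting are \citet{ryu2019}, who prove qualitative convergence of residuals and averaged objective values for Douglas--Rachford under strong duality alone, and \citet{andrews2025}, who show that the augmented Lagrangian method keeps an $\OO(1/k)$ squared constraint violation without multipliers. We know of no earlier rate, or lower bound, specific to \eqref{eq:alg} on solvable problems without multipliers.

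\section{Analysis}\label{sec:analysis}

This section proves the upper bounds. The step size satisfies $0<\gamma<2/L$, and the standing assumptions are those of \citet{pedregosa2016}:
\begin{itemize}
  \item[\bfseries (A1)] $f$ is convex on $\RR^p$ and $\nabla f$ is $L$-Lipschitz.
  \item[\bfseries (A2)] $g$ and $h$ are closed, proper and convex.
  \item[\bfseries (A3)] The optimal value of \eqref{eq:opt} is finite and the set $X^*$ of minimizers is nonempty.
\end{itemize}

\begin{definition}[Dual feasibility]
The dual function of \eqref{eq:opt} is
$$
q(\nu)=\inf_x\{f(x)+g(x)-\langle\nu,x\rangle\}+\inf_z\{h(z)+\langle\nu,z\rangle\}.
$$
The problem is dual feasible if $q(\nu)>-\infty$ for some $\nu$. It has no duality gap if $\sup q$ equals the optimal value.
\end{definition}
In particular, a problem is dual feasible if $f$, $g$ and $h$ are bounded below.

Multiplying the three functions by $\gamma$ reduces \eqref{eq:alg} to unit step size. In all lemmas and proofs we therefore take $\gamma=1$ and $L<2$, and we add a constant so that the optimal value is $0$. We write $T$ for the map $y^k\mapsto y^{k+1}$, so that $G=\mathrm{Id}-T$, and we put
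\begin{gather*}
r^k=G(y^k)=x^k-z^k=y^k-y^{k+1},\qquad a_k=\sqrt k\,\|r^k\|,\qquad c=1-L/2,\\
\Phi(x,z)=f(x)+g(x)+h(z),\qquad \Phi_k=\Phi(x^k,z^k).
\end{gather*}
The two proximal steps say that
\begin{equation}\label{eq:subgrad}
u^k:=y^k-x^k+\nabla f(x^k)\in\partial(f+g)(x^k),\qquad r^k-u^k\in\partial h(z^k).
\end{equation}
We use one known fact about $T$, its averagedness \citep[Proposition~2.1]{davis2017three}. Under (A1) and (A2), for all $y,\tilde y$,
\begin{equation}\label{eq:averaged}
\|T(y)-T(\tilde y)\|^2\le\|y-\tilde y\|^2-c\,\|G(y)-G(\tilde y)\|^2 ,
\end{equation}
and $c=1$ is allowed if $f=0$. Having no fixed point to put in place of $\tilde y$, we compare the iterates with other trajectories.

\begin{lemma}[Comparison of trajectories]\label{lem:compare}
(a) For $m\ge1$ and $N\le M$,
$$
c\sum_{k=N}^{M-1}\|r^{k+m}-r^k\|^2\le\|y^{N+m}-y^N\|^2-\|y^{M+m}-y^M\|^2 .
$$
In particular $\|y^{k+m}-y^k\|$ and $\|r^k\|$ are nonincreasing in $k$.

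(b) If $\sum_k\|\tilde y^{k+1}-T(\tilde y^k)\|<\infty$ and $\rho>1$, then
$$
\|r^k\|\ge\min_{k\le i\le\rho k}\|G(\tilde y^i)\|-o(1/\sqrt k).
$$
\end{lemma}
\begin{proof}
For (a), sum \eqref{eq:averaged} over the pairs $(y^{k+m},y^k)$. For (b), let $d_k=\|y^k-\tilde y^k\|$ and $e_k=\|\tilde y^{k+1}-T(\tilde y^k)\|$. Then $d_{k+1}\le d_k+e_k$, so $d_k$ is bounded, and
$$
d_{k+1}^2\le d_k^2-c\,\|r^k-G(\tilde y^k)\|^2+2d_ke_k+e_k^2 .
$$
Hence $\sum_k\|r^k-G(\tilde y^k)\|^2<\infty$. Some $i\in[k,\rho k]$ therefore has $\|r^i-G(\tilde y^i)\|=o(1/\sqrt k)$, and $\|r^k\|\ge\|r^i\|$.
\end{proof}

{\bfseries Outline of the proof}. Lemmas~\ref{lem:vanish} and~\ref{lem:growth} show that $r^k\to0$ and that, under dual feasibility, $y^k$ grows at most like $\sqrt k$. A large residual can then only come from oscillation. Lemma~\ref{lem:drift} separates the oscillation from the drift to infinity, Lemma~\ref{lem:plane} shows that it needs two dimensions of its own, and Lemma~\ref{lem:bounded} bounds it by the size of the solution set. The rates are collected in Theorem~\ref{thm:upper}. Of these lemmas, the examples of Section~\ref{sec:lower} use only Lemma~\ref{lem:compare}.

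\begin{lemma}[Vanishing gradient mapping]\label{lem:vanish}
We have $r^k\to0$.
\end{lemma}
\begin{proof}
Fix $x^*\in X^*$. For $n\ge1$ let $(x_n,z_n)$ minimize the strongly convex function
$$
\Psi_n(x,z)=\Phi(x,z)+\tfrac n2\|x-z\|^2+\tfrac12\|x-x^*\|^2 .
$$
Since $\Psi_1(x_n,z_n)\le\Psi_n(x_n,z_n)\le0$, these points are bounded. So $\Phi(x_n,z_n)$ is bounded below and $x_n-z_n\to0$. By lower semicontinuity, any cluster point $\bar x$ of $x_n$ satisfies $\Phi(\bar x,\bar x)+\frac12\|\bar x-x^*\|^2\le0$. Thus $x_n\to x^*$.

Optimality gives $u_n\in\partial g(x_n)$ and $v_n\in\partial h(z_n)$ with $u_n+v_n+\nabla f(x_n)=x^*-x_n$. Let $\bar y_n=x_n+u_n$. Then $x_n=\prox_g(\bar y_n)$ and $z_n=\prox_h(z_n+v_n)$. As $\prox_h$ is $1$-Lipschitz,
$$
\|G(\bar y_n)\|\le2\|x_n-z_n\|+\|x_n-x^*\|\to0 .
$$
For fixed $n$, summing \eqref{eq:averaged} shows that $r^k-G(T^k(\bar y_n))\to0$. By Lemma~\ref{lem:compare}(a), $\lim_k\|r^k\|\le\|G(\bar y_n)\|$ for every $n$.
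\end{proof}

The next inequality is, for $f=0$, essentially Lemma~4 of \citet{ryu2019}.

\begin{lemma}[Growth of the iterates]\label{lem:growth}
For each $k$, the function $\langle r^k,\cdot\rangle$ is bounded above on $X^*$. If $x^*\in X^*$ and $\hat y=x^*-\nabla f(x^*)$, then
\begin{equation}\label{eq:value}
\Phi_k\le\langle r^k,y^k-\hat y\rangle .
\end{equation}
Moreover, $\|y^k\|=\OO(\sqrt k)$ if the problem is dual feasible, and $\|y^k\|=o(\sqrt k)$ if $\liminf\Phi_k\ge0$.
\end{lemma}
\begin{proof}
Let $\Delta=\nabla f(x^k)-\nabla f(x^*)$. By \eqref{eq:subgrad} and the standard lower bound for smooth convex functions \citep[Theorem~2.1.5]{nesterov2004},
$$
\begin{aligned}
0=\Phi(x^*,x^*)&\ge\Phi_k+\langle u^k,x^*-x^k\rangle+\langle r^k-u^k,x^*-z^k\rangle+\tfrac1{2L}\|\Delta\|^2\\
&=\Phi_k-\langle r^k,u^k+z^k-x^*\rangle+\tfrac1{2L}\|\Delta\|^2 .
\end{aligned}
$$
Dropping the square gives the first claim. Next, $u^k+z^k-x^*=y^k-\hat y-r^k+\Delta$, and Young's inequality gives $\langle r^k,\Delta\rangle-\frac1{2L}\|\Delta\|^2\le\frac L2\|r^k\|^2\le\|r^k\|^2$. This proves \eqref{eq:value}, and hence
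$$
\|y^{k+1}-\hat y\|^2\le\|y^k-\hat y\|^2-2\Phi_k+\|r^k\|^2 .
$$
Both growth estimates follow by summation, since $r^k\to0$ and $\Phi_k\ge q(\nu)+\langle\nu,r^k\rangle$.
\end{proof}

We now introduce the cone of directions in which the iterates never move backward,
$$
K=\{d\in\RR^p:\ \langle d,r^k\rangle\le0\text{ for all }k\},
$$
and the orthogonal projection $P$ onto $\spn K$. That directions of escape to infinity lie in such a cone is known from the study of cosmic convergence \citep{ryu2018}.

\begin{lemma}[Drift subspace]\label{lem:drift}
If the problem is dual feasible, then
$$
\sum_{i<k}\|Pr^i\|=\OO(\sqrt k)\qquad\text{and}\qquad\|y^k-Py^k\|=o(\sqrt k).
$$
\end{lemma}
\begin{proof}
For $d\in K$ we have $\sum_{i<k}|\langle d,r^i\rangle|=\langle d,y^k-y^0\rangle=\OO(\sqrt k)$. Apply this to a basis of $\spn K$ contained in $K$ to get the first estimate.

Let $d$ be a cluster point of the bounded sequence $y^k/\sqrt k$. Since $T$ is $1$-Lipschitz, $\langle r^k-r^i,y^k-y^i\rangle\ge0$. Divide by $\sqrt k$ and pass to the limit with $i$ fixed, using $r^k\to0$. This gives $\langle r^i,d\rangle\le0$, so $d\in K$, and the second estimate follows.
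\end{proof}

\begin{lemma}[Oscillation needs a plane]\label{lem:plane}
If the problem is dual feasible and $\spn K$ has codimension at most one, then $a_k$ is bounded.
\end{lemma}
\begin{proof}
In codimension zero, $k\|r^k\|\le\sum_{i<k}\|Pr^i\|=\OO(\sqrt k)$. Suppose that the codimension is one and that $a_k$ is unbounded. Let $M\to\infty$ through indices with $a_M=\max_{k\le M}a_k$. Put $\tau=1/10$, $\rho=1+c\tau^2$, $N=\lceil M/\rho\rceil$ and $W=\{N,\dots,M\}$. Intervals below are sets of consecutive indices in $W$. Write
$$
r^j/\|r^M\|=(\alpha_j,\beta_j)\in\RR\times\spn K,\qquad\alpha(I)=\sum_{j\in I}\alpha_j .
$$
On $W$ we have $1\le\|r^j\|^2/\|r^M\|^2\le\rho$. So $|\alpha_j|\le1+\tau$, and Lemma~\ref{lem:compare}(a) gives $|\alpha_{j+1}-\alpha_j|\le\tau$. Also $\sqrt M/\|r^M\|=M/a_M=o(|W|)$. By Lemma~\ref{lem:drift},
\begin{equation}\label{eq:small}
\sum_{j\in W}\|\beta_j\|=o(|W|),\qquad\max_I|\alpha(I)|=o(|W|).
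\end{equation}

We use the discrete Hardy--Littlewood inequality: for numbers $b_j\ge0$, the intervals on which their mean exceeds $\tau$ cover at most $(2/\tau)\sum_jb_j$ indices. (A minimal subfamily with the same union covers no index more than twice.) Call $j$ \emph{good} if the mean of $\|\beta_\cdot\|$ is at most $\tau$ on every interval containing $j$, and \emph{bad} otherwise. There are $o(|W|)$ bad indices. Apply the inequality again, to the indicator of the bad set. For large $M$ we find $t$ in the upper half of $W$ such that every interval $I\ni t$ has at most $\tau|I|$ bad indices.

A good index has $|\alpha_j|\ge1-\tau$. So if $I\ni t$ and $\alpha_j$ has one sign on the good indices of $I$, then
\begin{equation}\label{eq:onesign}
|\alpha(I)|\ge\big((1-\tau)^2-\tau(1+\tau)\big)|I|=0.7\,|I| .
\end{equation}
By \eqref{eq:small}, the interval $[N,t]$ must therefore contain good indices $i<k$ with $\alpha_i\alpha_k<0$. Choose them with $m=k-i$ minimal. Then \eqref{eq:onesign} applies to $[t-n+1,t]$ for each $n\le m$. By Lemma~\ref{lem:compare}(a), the norm of $\sum_{j\in I}r^j$ does not decrease when $I$ is shifted to the left. Thus $\|\sum_{j\in I}(\alpha_j,\beta_j)\|\ge0.7\,|I|$ for all $I\subset[N,t]$ with $|I|\le m$. If such an $I$ contains a good index, it follows that $|\alpha(I)|\ge0.6\,|I|$.

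Enlarge $I$ one index at a time from $\{i\}$ to $[i,k-1]$. The sign of $\alpha(I)$ cannot change, as this would need a term of modulus at least $0.6+1.2>1+\tau$. The same holds from $\{k\}$ to $[i+1,k]$. Hence
$$
1.2\,m\le\big|\alpha([i,k-1])-\alpha([i+1,k])\big|=|\alpha_i-\alpha_k|\le\tau m ,
$$
a contradiction.
\end{proof}

For bounded solution sets we use a modified augmented Lagrangian, related to the envelope of \citet{liu2019}.

\begin{lemma}[Bounded solution set]\label{lem:bounded}
If $X^*$ lies in a closed ball of diameter $D\ge0$, then $\limsup a_k^2\le D^2/c$.
\end{lemma}
\begin{proof}
Let $\bar x$ be the center of the ball, $b=2\bar x-\nabla f(\bar x)$, and
$$
E_k=\Phi_k-\langle r^k,y^k+z^k-b\rangle .
$$
By \eqref{eq:subgrad}, $\Phi_{k+1}-\Phi_k\ge\langle u^k,r^{k+1}-r^k\rangle+\langle r^k,z^{k+1}-z^k\rangle$. Substituting $u^k$ and $y^{k+1}=y^k-r^k$, we get
$$
\begin{aligned}
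E_{k+1}-E_k&\ge\langle r^{k+1},r^k\rangle-\langle r^{k+1}-r^k,\,z^{k+1}+x^k-\nabla f(x^k)-b\rangle\\
&=\|r^{k+1}\|^2-\langle r^{k+1}-r^k,\,x^{k+1}+x^k-\nabla f(x^k)-b\rangle .
\end{aligned}
$$
The map $\mathrm{Id}-\nabla f$ is $1$-Lipschitz because $L\le2$. So the last vector has norm at most $\|x^{k+1}-\bar x\|+\|x^k-\bar x\|$. Summing, and using Cauchy--Schwarz and Lemma~\ref{lem:compare}(a), we obtain for $N<M$
\begin{equation}\label{eq:window}
(M-N)\|r^M\|^2\le E_M-E_N+\Gamma\sqrt{(M-N)\big(\|r^N\|^2-\|r^M\|^2\big)/c}\ ,
\end{equation}
where $\Gamma=2\max_{N\le k\le M}\|x^k-\bar x\|$.

To bound $E_k$ and $\Gamma$, consider $\Theta(x,z)=\max\{\Phi(x,z),0\}+\|x-z\|$. This closed convex function vanishes exactly on the compact set $\{(x,x):x\in X^*\}$. It has a positive lower bound on a large sphere centered in that set, so by convexity $\|x\|+\|z\|\le C(1+\Theta(x,z))$ for some $C$. By lower semicontinuity, along any sequence on which $\Theta\to0$ we then have $\dist(x,X^*)\to0$ and $\Phi\to0$. Applied to the indices with $\Phi_k\le0$, this gives $\liminf\Phi_k\ge0$. Now Lemma~\ref{lem:growth} yields $\|y^k\|=o(\sqrt k)$ and $\Phi_k\le o(1)\,a_k$. Consequently
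\begin{equation}\label{eq:apriori}
\|x^k\|+\|z^k\|\le\OO(1)+o(1)\,a_k,\qquad|\Phi_k|+|E_k|\le o(1)(1+a_k).
\end{equation}

Suppose that $a_k$ is unbounded. Let $M\to\infty$ with $a_M=\max_{k\le M}a_k$, and take $N=\lceil M/2\rceil$. The left side of \eqref{eq:window} is $(\frac12+o(1))a_M^2$. By \eqref{eq:apriori}, $E_M-E_N$ and $\Gamma$ are $o(a_M)$, and the square root is at most $a_M/\sqrt c$. This is a contradiction.

So $a=\limsup a_k$ is finite. By \eqref{eq:apriori}, $E_k\to0$ and $\Theta(x^k,z^k)\to0$, whence $\Gamma\le D+o(1)$ as $N\to\infty$. Let $M\to\infty$ with $a_M\to a$, and take $N=\lceil M/\rho\rceil$ for a fixed $\rho>1$. In the limit, \eqref{eq:window} gives
$$
a^2\,\frac{\rho-1}{\rho}\le D\,a\,\frac{\rho-1}{\sqrt{\rho c}}\ .
$$
Thus $a^2\le\rho D^2/c$, and we let $\rho$ decrease to $1$.
\end{proof}

\begin{theo}[Rates without multipliers]\label{thm:upper}
Assume (A1)--(A3) and $0<\gamma<2/L$. From any starting point, \eqref{eq:alg} satisfies $G(y^k)\to0$. Moreover:
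\begin{itemize}
\item[(i)] If the problem is dual feasible, then $\|G(y^k)\|^2=o(1/\sqrt k)$.
\item[(ii)] If the problem is dual feasible and $p\le3$, then $\|G(y^k)\|^2=\OO(1/k)$.
\item[(iii)] If $X^*$ lies in a closed ball of diameter $D\ge0$, then
$$
\limsup_{k\to\infty}\,k\,\|G(y^k)\|^2\le\frac{2D^2}{\gamma^2(2-\gamma L)}\quad.
$$
\end{itemize}
\end{theo}
\begin{proof}
The first claim is Lemma~\ref{lem:vanish}, and (iii) is Lemma~\ref{lem:bounded} with the scaling undone.

(i) Take $C>0$ with $\sum_{i<k}\|Pr^i\|\le C\sqrt k$ for all $k$. Fix an integer $n\ge1$ and put $\tau=2C/\sqrt n$. For each $m$, one of the $n$ ranges $lm\le i<(l+1)m$, $0\le l<n$, has $\sum_i\|Pr^i\|\le C\sqrt{m/n}$. Also $\max_{k\le nm}\|y^k-Py^k\|=o(\sqrt m)$. Hence $\|y^{(l+1)m}-y^{lm}\|\le\tau\sqrt m$ once $m\ge m_0$, for some $m_0$. By Lemma~\ref{lem:compare}(a),
$$
\|y^{j+m}-y^j\|\le\tau\sqrt m\qquad\text{for all }m\ge m_0,\ j\ge nm .
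$$
Now let $m=\lfloor\sqrt k\rfloor$, with $k$ so large that $k\ge nm$ and $m_0\|r^0\|\le\tau\sqrt m$. Then $\|y^{j+i}-y^j\|\le\tau\sqrt m$ for all $i\le m$ and $j\ge k$. Take the $\ell_2$ norm over $k\le j<2k$ in the identity
$$
m\,r^j=(y^j-y^{j+m})+\sum_{i=1}^{m-1}(r^j-r^{j+i}).
$$
The triangle inequality and Lemma~\ref{lem:compare}(a) give
$$
m\sqrt k\,\|r^{2k}\|\le\sqrt k\,\tau\sqrt m+m\,\tau\sqrt{m/c}\ .
$$
So $\limsup k^{1/4}\|r^{2k}\|\le\tau(1+c^{-1/2})$. Since $\tau$ is arbitrarily small and $\|r^k\|$ is nonincreasing, (i) follows.

(ii) If the relative interiors of $\dom g$ and $\dom h$ meet, the sum rule holds \citep[Theorem~23.8]{rockafellar1970}. There are then $x^*\in X^*$ and $u\in\partial g(x^*)$ with $-u-\nabla f(x^*)\in\partial h(x^*)$, so $G(x^*+u)=0$ and \eqref{eq:source} applies. If $X^*$ is bounded, (iii) applies.

In the remaining case the two domains can be separated \citep[Theorem~11.3]{rockafellar1970}: some $d_1\ne0$ has $\langle d_1,x-z\rangle\le0$ for all $x\in\dom g$ and $z\in\dom h$. Hence $d_1\in K$, and $\langle d_1,\cdot\rangle$ is constant on $X^*$. Being closed, convex and unbounded, $X^*$ contains a half-line. Its direction $d_2$ is orthogonal to $d_1$ and lies in $K$ by the first claim of Lemma~\ref{lem:growth}. So $\dim\spn K\ge2\ge p-1$, and Lemma~\ref{lem:plane} concludes the proof.
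\end{proof}

{\bfseries Remark}. The constant in (iii) is that of \eqref{eq:source} with $D$ in place of $\|y^0-y^*\|$. For a unique minimizer it gives $o(1/k)$. The proof of (ii) also tells us what a slow dual feasible problem must contain: a direction separating the domains, a half-line of solutions, and a plane in which to oscillate. We show next that these four dimensions are enough.

\section{Lower bounds}\label{sec:lower}

In this section we split the coordinates into two groups, $y=(v,w)$. We take $\gamma=1$, $f=0$, and for $g$ the indicator of the subspace $\{w=0\}$. Then \eqref{eq:alg} is the proximal method of multipliers \citep{rockafellar1976} for minimizing $h$ on this subspace. We prescribe pieces of trajectories and build $h$ from them by convex interpolation, in the spirit of \citet{taylor2017}.

\begin{definition}[Consistent steps]\label{def:steps}
A step is a tuple $(v_k,w_k,\dot v_k,\dot w_k,\lambda_k)$ with $\lambda_k\in\RR$. It stands for a move by $(\dot v_k,\dot w_k)$ that ends at $(v_k,w_k)$. For a sequence of steps, put $\lambda_k^+=\lambda_k+\langle\dot v_k,v_k\rangle$, $\lambda_k^-=\lambda_k-\langle\dot w_k,w_k\rangle$ and
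$$
\begin{aligned}
Q(i,k)&=\lambda_i-\lambda_k+\langle\dot w_i,w_k-w_i\rangle+\langle\dot v_k,v_i-v_k\rangle\\
&=\lambda_i^--\lambda_k^++\langle\dot w_i,w_k\rangle+\langle\dot v_k,v_i\rangle .
\end{aligned}
$$
The sequence is consistent with a nonempty set $S$ if, for all $i,k$ and all $v\in S$,
$$
Q(i,k)\ge0\qquad\text{and}\qquad\lambda_k^+\le\langle\dot v_k,v\rangle .
$$
\end{definition}

\begin{lemma}[Interpolation]\label{lem:interp}
Given steps consistent with $S$, call an affine function admissible if it is at most $\lambda_i^-$ at every point $(v_i,\dot w_i)$ and at most $0$ on $S\times\{0\}$. Let $h$ be the supremum of the admissible functions.

(a) The function $h$ is closed, proper and convex, and $T(v_k-\dot v_k,w_k-\dot w_k)=(v_k,w_k)$ for all $k$.

(b) Suppose also that $\lambda_i^-\to0$ and that the last coordinate of every $\dot w_i$ is positive. Then $h$ is bounded below, $S\times\{0\}\subset X^*$, and there is no duality gap.
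\end{lemma}
\begin{proof}
(a) The affine function $(v,w)\mapsto\lambda_k^+-\langle\dot v_k,v\rangle-\langle w_k,w\rangle$ takes the value $\lambda_i^--Q(i,k)$ at $(v_i,\dot w_i)$. It is admissible by consistency, and it equals $h$ at $(v_k,\dot w_k)$ since $Q(k,k)=0$. So $h$ is closed, proper and convex, with $(-\dot v_k,-w_k)\in\partial h(v_k,\dot w_k)$. For $y=(v_k-\dot v_k,w_k-\dot w_k)$ we get $x=(v_k-\dot v_k,0)$ and
$$
2x-y=(v_k,\dot w_k)+(-\dot v_k,-w_k).
$$
Hence $z=(v_k,\dot w_k)$ and $y-x+z=(v_k,w_k)$.

(b) A sufficiently negative constant is admissible, so $h$ is bounded below. Let $\tau>0$. Only finitely many $\lambda_i^-$ are below $-\tau$, so $-\tau-\langle\nu,\cdot\rangle$ is admissible for $\nu=(0,\dots,0,M)$ with $M$ large. This gives $q(\nu)\ge-\tau$ and $h(v,0)\ge-\tau$ for all $v$. As $\tau$ is arbitrary and $h\le0$ on $S\times\{0\}$, both optimal values are $0$ and $S\times\{0\}\subset X^*$.
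\end{proof}

The main example is made of slowly decaying spirals. A single such spiral is the known worst case of the proximal point and Douglas--Rachford algorithms when there is a fixed point \citep{gu2020,abbaszadehpeivasti2025}, and \citet{davis2016} use infinitely many of them in orthogonal planes. Here they all turn in the same plane, and a drift in two further coordinates keeps them from interfering. A spiral of radius about $\sqrt m$ that turns by $1/m$ per step keeps a speed of about $1/\sqrt m$ for $m^2$ steps, which explains the exponent.

Below, $\varepsilon_k$ is any sequence of positive numbers tending to $0$. Dots denote backward differences along a piece of trajectory, and we write $\zeta=\xi+\ii\eta$.

\begin{lemma}[Square root decay in $\RR^4$]\label{lem:four}
There is a function $h$ on $\RR^2\times\RR^2$, bounded below, such that (A1)--(A3) hold, there is no duality gap, and from every starting point $\|r^k\|^2\ge\varepsilon_k/\sqrt k$ for infinitely many $k$.
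\end{lemma}
\begin{proof}
We take $S=\{0\}$ and define finite blocks of steps for $j=1,2,\dots$ in turn. Block $j$ uses $\kappa=4^{-j}$ and three parameters to be chosen: $R>0$, $\alpha\in(0,\sqrt\kappa\,]$ and an integer $m\ge j$. Put $\theta=1/m$ and $A=\alpha\sqrt m$. For $0\le n\le2m^2$ let
\begin{gather*}
\zeta_n=A-A(1-\ii\theta)^{-n},\qquad s_n=\sqrt{R^2+\kappa n},\\
v_n=(\xi_n,s_n),\qquad w_n=(\eta_n,s_n),\qquad\lambda_n=\theta(\xi_n-A)\eta_n-2\kappa .
\end{gather*}
The steps of the block are those with $n\ge1$. We have $\dot\zeta_n=\ii\theta(\zeta_n-A)$, that is, $\dot\xi_n=-\theta\eta_n$ and $\dot\eta_n=\theta(\xi_n-A)$. The following bounds do not depend on $m$:
\begin{equation}\label{eq:blockbounds}
|\dot\zeta_n|\le\alpha,\qquad
|\zeta_n|\le\min\{n\theta A,2A\}\le\alpha\sqrt{2n}\le\alpha\sqrt{2/\kappa}\;s_n,\qquad
0<\dot s_n\le\kappa/s_n .
\end{equation}
Since $|\eta_n|\le A$,
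\begin{equation}\label{eq:lambdas}
\lambda_n^+=-\theta A\eta_n+s_n\dot s_n-2\kappa\le\alpha^2-\kappa\le0,\qquad
\lambda_n^-=-s_n\dot s_n-2\kappa\in[-3\kappa,0].
\end{equation}

For two steps $i,k$ of the same block, the terms of $Q(i,k)$ in $\xi$ and $\eta$ are
$$
\theta\big[(\xi_i-A)\eta_i-(\xi_k-A)\eta_k+(\xi_i-A)(\eta_k-\eta_i)-\eta_k(\xi_i-\xi_k)\big]=0 .
$$
So $Q(i,k)=(\dot s_i-\dot s_k)(s_k-s_i)\ge0$, because $s_n$ is increasing and concave in $n$.

Now let $n$ be a step of block $j$, and let $i$ be one of the finitely many steps of earlier blocks. By \eqref{eq:blockbounds} we can fix $\alpha$ so small and $R$ so large that, for all such $i$ and $n$ and whatever $m$ is,
$$
\begin{aligned}
\min\{\langle\dot v_i,v_n\rangle,\langle\dot w_i,w_n\rangle\}&\ge s_n\big(\dot s_i-\alpha\sqrt{2/\kappa}\,|\dot\zeta_i|\big)\ge R\dot s_i/2\ge2,\\
\max\{|\langle\dot v_n,v_i\rangle|,|\langle\dot w_n,w_i\rangle|\}&\le(\alpha+\kappa/R)(|\zeta_i|+s_i)\le1 .
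\end{aligned}
$$
By \eqref{eq:lambdas}, both $Q(i,n)$ and $Q(n,i)$ are at least $-\frac34+2-1>0$. Finally, choose $m$ so large that
\begin{equation}\label{eq:choosem}
\frac{\alpha}{e\sqrt m}-\frac{j+2R}{m}\ge\sqrt{\frac{\varepsilon_{m^2}}{m}}\ .
\end{equation}
The steps of all blocks together are consistent with $\{0\}$, and both parts of Lemma~\ref{lem:interp} apply.

Let $y^0$ be any starting point and take a block $j\ge\|y^0\|$. The points $\tilde y^n=(v_n,w_n)$ of this block are the iterates started at $(0,R,0,R)$. For $n<2m^2$,
$$
\|G(\tilde y^n)\|\ge|\dot\zeta_{n+1}|\ge\theta A(1+\theta^2)^{-m^2}\ge\frac{\alpha}{e\sqrt m}\ .
$$
Summing \eqref{eq:averaged} with $c=1$ gives $\sum_{n<2m^2}\|r^n-G(\tilde y^n)\|^2\le(j+2R)^2$. So some $n\in[m^2,2m^2)$ has $\|r^n-G(\tilde y^n)\|\le(j+2R)/m$. For $k=m^2$, condition \eqref{eq:choosem} now gives $\|r^k\|^2\ge\|r^n\|^2\ge\varepsilon_k/\sqrt k$. These indices $k$ tend to infinity with $j$.
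\end{proof}

Without dual feasibility, a drift is enough and no spiral is needed.

\begin{lemma}[Arbitrarily slow decay in $\RR^2$]\label{lem:two}
There is a function $h$ on $\RR\times\RR$ such that (A1)--(A3) hold and, from every starting point, $\|r^k\|^2\ge\varepsilon_k$ for all large $k$.
\end{lemma}
\begin{proof}
For $k\ge1$ let $\delta_k=\sup_{j\ge k/3}(\sqrt{\varepsilon_j}+1/\sqrt j)$. This sequence is nonincreasing, tends to $0$, and has infinite sum. Take $S=\{0\}$ and, for $k\ge0$,
$$
v_k=\sum_{l=1}^k\delta_l,\qquad w_k=-2^{-k},\qquad\lambda_k=-\sum_{l=1}^k\delta_l^2-\frac{w_k^2}2 .
$$
The steps are those with $k\ge1$. Since $\dot v_k=\delta_k$ and $\dot w_k=-w_k$,
$$
Q(i,k)=\frac{(w_k-w_i)^2}2+\sum_{l=\min(i,k)+1}^{\max(i,k)}\delta_l\,|\delta_l-\delta_k|\ge0,\qquad
\lambda_k^+\le\sum_{l=1}^k\delta_l(\delta_k-\delta_l)\le0 .
$$
So Lemma~\ref{lem:interp}(a) applies. We also have $\lambda_k^-\ge-\sum_{l\le k}\delta_l^2=-o(v_k)$ and $\dot w_k>0$. For each $\tau>0$, the function $-\tau v-Mw$ is therefore admissible if $M$ is large. Thus $h(v,0)\ge0\ge h(0,0)$ for all $v$, and the origin is a minimizer. Lemma~\ref{lem:compare}(b) with $\tilde y^k=(v_k,w_k)$ and $\rho=2$ gives, for large $k$,
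$$
\|r^k\|\ge\delta_{2k+1}-o(1/\sqrt k)\ge\sqrt{\varepsilon_k}\ ,
$$
as claimed.
\end{proof}

In the last example a spiral of radius one is restarted infinitely often.

\begin{lemma}[A segment of solutions in $\RR^3$]\label{lem:three}
There is a function $h$ on $\RR\times\RR^2$, bounded below, such that (A1)--(A3) hold, $X^*=[-1,1]\times\{0\}$, there is no duality gap, and from every starting point $\limsup k\|r^k\|^2\ge1/e$.
\end{lemma}
\begin{proof}
Write $v=\xi$, $w=(\eta,s)$ and $S=[-1,1]$. Block $j$ has $N_j$ steps, where $N_j\ge16^{j+2}$ is increasing in $j$. Put $\delta_j=2^{-j}/\sqrt{N_j}$, and let $\theta_j=1/N_j$ for odd $j$ and $\theta_j=\theta_{j-1}$ for even $j$. Choosing each $N_j$ large enough in turn, we arrange that for every even $j$
\begin{equation}\label{eq:chooseN}
(1+\theta_j^2)^{-N_j/4}\le2^{-j}\delta_j,\qquad N_j>2/\theta_j^2,\qquad N_{j+1}\delta_{j+1}\ge1/\delta_j .
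\end{equation}
Let $b_0=0$ and $b_j=b_{j-1}+N_j\delta_j+2^{1-j}$. Then $b_j\to\infty$ and $\sum_j\delta_j(b_j-b_{j-1})<\infty$. So there is a continuous concave function $\psi<0$ on $[0,\infty)$ that has slope $\delta_j$ on $[b_{j-1},b_j]$ and tends to $0$ at infinity. Let $\ell_j$ be the affine function that agrees with $\psi$ on this interval. In block $j$, for $0\le n\le N_j$, let
$$
s_n=b_{j-1}+2^{-j}+n\delta_j,\qquad
\zeta_n=\begin{cases}\ii\,n\theta_j&j\text{ odd},\\ \ii\,(1-\ii\theta_j)^{-n}&j\text{ even},\end{cases}
$$
and give step $n\ge1$ the value $\lambda_n=\dot\eta_n\eta_n+\psi(s_n)$. Note that $|\zeta_n|\le1$.

\emph{Consistency.} Put $\omega_j(\xi)=\theta_j$ for odd $j$ and $\omega_j(\xi)=\theta_j\xi$ for even $j$. In block $j$ we have $\dot\eta_n=\omega_j(\xi_n)$ and $\dot\xi_n=-\omega_j'\,\eta_n$. For a step $k$ of block $j$ and a step $i$ of block $l$, substitution gives
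\begin{align}
Q(i,k)&=\eta_k\big(\omega_l(\xi_i)-\omega_j(\xi_i)\big)+\ell_l(s_k)-\ell_j(s_k),\label{eq:Qthree}\\
\lambda_k^+-\dot\xi_k\,\xi&=\eta_k\,\omega_j(\xi)+\psi(s_k).\label{eq:Sthree}
\end{align}
We claim that
\begin{equation}\label{eq:margin}
\delta_t\,|s_k-b_t|\ge4\theta_t|\eta_k|\qquad\text{for }1\le t\le j .
\end{equation}
There are three cases, and we recall that $4\theta_t\le1$.
\begin{itemize}
\item If $t$ is odd, the left side is at least $2^{-t-1}\delta_t\ge4/N_t$.
\item If $t=j$ is even, the left side is at least $4^{-j}/2\ge4\theta_j$ in the first half of the block. In the second half it is at least $2^{-j}\delta_j\ge|\eta_k|$, by \eqref{eq:chooseN}.
\item If $t<j$ is even, then $s_k-b_t\ge N_{t+1}\delta_{t+1}|\eta_k|$, both in block $t+1$ and after it, and we use \eqref{eq:chooseN}.
\end{itemize}
If $l=j$, then \eqref{eq:Qthree} vanishes. Otherwise let $t=\min(j,l)$. By concavity and $\delta_{t+1}\le\delta_t/2$,
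$$
Q(i,k)\ge-2\theta_t|\eta_k|+(\delta_t-\delta_{t+1})|s_k-b_t|\ge0\qquad\text{(by \eqref{eq:margin})}.
$$
Also $\psi(s_k)\le-\delta_j(b_j-s_k)\le-\theta_j|\eta_k|$, so \eqref{eq:Sthree} is nonpositive for $\xi\in S$. The steps are consistent with $S$.

\emph{The solution set.} We have $\lambda_k^-=\psi(s_k)-\delta_js_k\to0$, because $\delta_js_k/2\le\psi(s_k)-\psi(s_k/2)$. So both parts of Lemma~\ref{lem:interp} apply. The functions $\inf_i\lambda_i^-+M(\pm\xi-1)$ are admissible for all $M>0$. Hence $h=+\infty$ where $|\xi|>1$, and $X^*=S\times\{0\}$.

\emph{The rate.} List the points $(\xi_n,\eta_n,s_n)$, $0\le n<N_j$, of all blocks in order, as $\tilde y^0,\tilde y^1,\dots$. Then $\tilde y^{k+1}=T(\tilde y^k)$, except at the end of block $j$, where by \eqref{eq:chooseN} the error is at most $3\cdot2^{-j}$. Let $j$ be even, $k=\theta_j^{-2}=N_{j-1}^2$ and $1<\rho\le2$. Block $j$ begins before time $jN_{j-1}\le k$ and lasts beyond time $2k$. So
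$$
\|G(\tilde y^i)\|\ge k^{-1/2}(1+1/k)^{-(\rho k+1)/2}\qquad\text{for }k\le i\le\rho k .
$$
Lemma~\ref{lem:compare}(b) gives $\limsup k\|r^k\|^2\ge e^{-\rho}$, and we let $\rho$ decrease to $1$.
\end{proof}

\begin{theo}[Optimality of the rates]\label{thm:lower}
Let $\gamma>0$, $D>0$, and let $\varepsilon_k>0$ tend to $0$. There are three problems satisfying (A1)--(A3), each with $f=0$ and $g$ the indicator of a subspace, on which \eqref{eq:alg} behaves as follows from every starting point.
\begin{itemize}
\item[(i)] In $\RR^2$: $\|G(y^k)\|^2\ge\varepsilon_k$ for all large $k$.
\item[(ii)] In $\RR^4$, with $h$ bounded below and no duality gap:
$$
\|G(y^k)\|^2\ge\frac{\varepsilon_k}{\sqrt k}\qquad\text{for infinitely many }k .
$$
\item[(iii)] In $\RR^3$, with $h$ bounded below, no duality gap, and $X^*$ a segment of length $D$:
$$
\limsup_{k\to\infty}\,k\,\|G(y^k)\|^2\ge\frac{D^2}{4e\gamma^2}\quad.
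$$
\end{itemize}
\end{theo}
\begin{proof}
Replacing $h$ by $h/\gamma$ and the unit step size by $\gamma$ leaves the iterates unchanged and divides $G$ by $\gamma$. Parts (i) and (ii) are then Lemmas~\ref{lem:two} and~\ref{lem:four}, applied to the sequence $\gamma^2\varepsilon_k$. For (iii), first replace the function of Lemma~\ref{lem:three} by $(D/2)^2h(2\,\cdot/D)$. This multiplies the solution set and all trajectories by $D/2$.
\end{proof}

These results measure what a constraint qualification is worth for the stopping rule $\|G(y^k)\|\le\tau$. With a Lagrange multiplier, \eqref{eq:source} guarantees that the rule is met within $\OO(\tau^{-2})$ iterations. On solvable problems whose terms are merely bounded below, the guarantee is $o(\tau^{-4})$, and in $\RR^4$ the exponent $4$ cannot be lowered even if the duality gap is zero. A bounded solution set restores the exponent $2$. In that case, for $f=0$, our upper and lower constants differ by the factor $4e$, and we have not determined the best one.

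\end{document}
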